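# Short Proofs of Convergence for Stochastic Gradient Descent with Adaptive Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized AdaGrad stepsizes let stochastic gradient descent run without knowledge of the noise level. Li and Orabona (2019) proved that, with the global version of these stepsizes, the gradients vanish almost surely and the convergence rate adapts to the noise. We give short, self-contained proofs of these results at full strength. Almost sure convergence follows by telescoping the cube of the gradient norm, with no crossing argument. The convex and non-convex rates follow from one lemma, which covers all exponents at once and allows an initial stepsize twice as large. For coordinate-wise stepsizes, we prove the asymptotic rate claimed in the same paper and show that the accompanying last-iterate claim is false.

## 1 INTRODUCTION

Stochastic Gradient Descent (SGD) minimizes a function $f$ through the update $\mathbf x_{t+1}=\mathbf x_t-\eta_t\mathbf g_t$, where $\mathbf g_t$ is a random estimate of $\nabla f(\mathbf x_t)$. The best deterministic stepsizes depend on the noise in these estimates, which is rarely known. Hence, following AdaGrad (Duchi et al., 2011), stepsizes are often computed from the observed gradients. Li and Orabona (2019) studied the global stepsizes

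$$\eta_t=\frac{\alpha}{\big(\beta+\sum_{i<t}\|\mathbf g_i\|^2\big)^{1/2+\epsilon}}\tag{1}$$

and their coordinate-wise counterpart

$$\eta_{t,j}=\frac{\alpha}{\big(\beta+\sum_{i<t}g_{i,j}^2\big)^{1/2+\epsilon}},\qquad j=1,\dots,d,\tag{2}$$

where $\alpha,\beta>0$ and $\epsilon\ge0$.

Their analysis has two difficult steps. The first is the passage from $\sum_t\eta_t\|\nabla f(\mathbf x_t)\|^2<\infty$ to $\nabla f(\mathbf x_t)\to0$, which uses a proof by contradiction with interlaced crossing times. The second is that their bound on the squared steps involves the very gradients to be estimated. For $\epsilon=0$, this forces them to solve an implicit logarithmic inequality and substitute the solution into a second implicit inequality.

We show that both steps can be removed. Our theorems are numbered as theirs.

- In Section 5, we prove almost sure convergence (Theorem 1). One tangent-line inequality bounds $\|\nabla f(\mathbf x_t)\|^3$ by the tail of a convergent series.
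- In Section 6, we prove the adaptive rates (Theorems 3 and 4). We accumulate only a part of $\|\mathbf g_t\|^2$ that is dominated by the noise, so the unknown never enters the logarithm.
- For the stepsizes (2), their Theorem 2 makes two claims. We prove one in Section 5 and disprove the other in the Appendix. No other proof depends on the Appendix.

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 gives the estimate on the stepsizes that all the proofs share.

## 2 RELATED WORK

The usual route from a weighted sum of squared gradients to the last iterate is to rule out repeated crossings of an interval, as in Bertsekas and Tsitsiklis (2000). Li and Orabona (2019) do this through a lemma of Alber et al. (1998). Lemmas of this type remain the standard tool, both for SGD (Orabona, 2020; Mukherjee and Liu, 2026) and for AdaGrad (Jin et al., 2022), while Jin et al. (2024) work with sequences of stopping times.

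Our replacement comes from control theory. Tao (1997) gave a direct proof that a square-integrable function with bounded derivative tends to zero. The idea is to differentiate a power of the function; see also Farkas and Wegner (2016, Lemma 6). We use a one-sided discrete form of this idea, in which convexity removes the discretization error.

Regarding rates, the high-probability analysis of Li and Orabona (2020) reuses both implicit inequalities of their earlier paper. Most other work concerns stepsizes that include the current gradient (Ward et al., 2020; Faw et al., 2022; Attia and Koren, 2023; Liu et al., 2023). In that setting, Wang et al. (2023) gave a simplified proof, which still passes through the logarithm of the full sum of squared stochastic gradients. Those results need no upper bound on the initial stepsize, but they concern a different algorithm and do not imply the theorems below.

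From Li and Orabona (2019) we retain the standard one-step inequalities, the comparison of a sum with an integral, the bound on the expected largest noise, and the elementary case distinction of their Lemma 5. We have not seen the truncation (10) or the counterexample in earlier work.

## 3 PROBLEM SET-UP

**Notation.** Norms are Euclidean. The point $\mathbf x_1$ is fixed, and $\mathbf g_t=\mathbf g(\mathbf x_t,\xi_t)$ for independent samples $\xi_t$. We write $\mathbb E_t$ for the expectation given $\xi_1,\dots,\xi_{t-1}$, and we set

$$p=\tfrac12+\epsilon,\qquad q=\tfrac12-\epsilon,\qquad u_t=\|\nabla f(\mathbf x_t)\|,\qquad \mathbf e_t=\mathbf g_t-\nabla f(\mathbf x_t).$$

Thus $p+q=1$ and $\eta_t\le\eta_1=\alpha/\beta^p$.

**Setting and Assumptions.** Throughout, $f:\mathbb R^d\to\mathbb R$ has $f^\star=\inf f>-\infty$. Each theorem uses some of the following hypotheses of Li and Orabona (2019).

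- **(H1)** $f$ is differentiable and $\nabla f$ is $M$-Lipschitz, with $M>0$.
- **(H2)** $f$ is $L$-Lipschitz.
- **(H3)** $\mathbb E_\xi[\mathbf g(\mathbf x,\xi)]=\nabla f(\mathbf x)$ for all $\mathbf x$.
- **(H4)** $\|\mathbf g(\mathbf x,\xi)-\nabla f(\mathbf x)\|\le S$ for all $\mathbf x$.
- **(H4')** $\mathbb E_\xi[\exp(\|\mathbf g(\mathbf x,\xi)-\nabla f(\mathbf x)\|^2/\sigma^2)]\le e$ for all $\mathbf x$. The case $\sigma=0$ means exact gradients.

Integrating the gradient along a segment, (H1) gives

$$f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac M2\|\mathbf y-\mathbf x\|^2.\tag{3}$$

## 4 HANDLING THE DELAY IN THE STEPSIZES

The stepsize $\eta_t$ does not depend on $\xi_t$. So, (3) and (H3) give

$$\mathbb E_t[f(\mathbf x_{t+1})]\le f(\mathbf x_t)-\eta_tu_t^2+\tfrac M2\,\mathbb E_t\big[\eta_t^2\|\mathbf g_t\|^2\big].\tag{4}$$

The next lemma controls the last term. For $a_t=\|\mathbf g_t\|^2$, it is an estimate used by Li and Orabona (2019). The freedom to take a smaller $a_t$ is what shortens Section 6.

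**Lemma 1.** *Let $\eta_t$ be given by (1), let $0\le a_t\le\|\mathbf g_t\|^2$, and put $A=\beta+\sum_{t\le T}a_t$. Then*

$$\sum_{t=1}^T\eta_t^2a_t\le\alpha^2\Big(\beta^{-2p}\max_{t\le T}a_t+\int_\beta^A s^{-2p}\,ds\Big).$$

*Proof.* Let $s_t=\beta+\sum_{i<t}a_i$. For $s\in[s_t,s_{t+1}]$, we have

$$\eta_t^2/\alpha^2\le s_t^{-2p}\le\big(s_t^{-2p}-s_{t+1}^{-2p}\big)+s^{-2p}.$$

Integrate over this interval, whose length is $a_t$, and sum over $t$. The differences are non-negative and add up to at most $\beta^{-2p}$. ∎

## 5 ALMOST SURE CONVERGENCE FOR NON-CONVEX FUNCTIONS

The first theorem has exactly the hypotheses and conclusions of the original.

**Theorem 1.** *Assume (H1, H2, H3, H4), and use the stepsizes (1) with $\epsilon\in(0,\frac12]$. Then, almost surely,*

$$\nabla f(\mathbf x_t)\to0\qquad\text{and}\qquad\liminf_{t\to\infty}\,t^{1/2-\epsilon}\|\nabla f(\mathbf x_t)\|^2=0.$$

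*Proof.* We have $\|\mathbf g_t\|\le G:=L+S$. Lemma 1 with $a_t=\|\mathbf g_t\|^2$ bounds $\sum_t\eta_t^2\|\mathbf g_t\|^2$ by the constant $Q=\alpha^2\big(G^2\beta^{-2p}+\beta^{-2\epsilon}/(2\epsilon)\big)$. Summing (4) then gives

$$\mathbb E\Big[\sum_{t=1}^\infty\eta_tu_t^2\Big]\le f(\mathbf x_1)-f^\star+\tfrac M2Q.\tag{5}$$

So the series converges almost surely. Fix a trajectory on which it does. Since $\eta_t\ge\alpha(\beta+G^2)^{-p}t^{-p}$, we get $\sum_t(t^qu_t^2)/t<\infty$. Hence $\liminf_t t^qu_t^2=0$, and in particular $\liminf_t u_t=0$.

By the convexity of $u\mapsto u^3$ on $[0,\infty)$ and by (H1),

$$u_i^3-u_{i+1}^3\le3u_i^2(u_i-u_{i+1})\le3MG\,\eta_iu_i^2.$$

Sum over $t\le i<n$, and let $n\to\infty$ along a subsequence on which $u_n\to0$. This gives

$$u_t^3\le3MG\sum_{i\ge t}\eta_iu_i^2.\tag{6}$$

The right-hand side is the tail of a convergent series, so $u_t\to0$. ∎

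The first half of this proof also applies to the coordinate-wise stepsizes.

**Theorem 2.** *Assume (H1, H2, H3, H4), and use the stepsizes (2) with $\epsilon\in(0,\frac12]$. Then $\liminf_{t}t^{1/2-\epsilon}\|\nabla f(\mathbf x_t)\|^2=0$ almost surely.*

*Proof.* Lemma 1, applied to each coordinate, gives $\sum_t\eta_{t,j}^2g_{t,j}^2\le Q$. As before, (3) and (H3) yield

$$\mathbb E\Big[\sum_{t=1}^\infty\sum_{j=1}^d\eta_{t,j}\,\big(\partial_jf(\mathbf x_t)\big)^2\Big]\le f(\mathbf x_1)-f^\star+\tfrac M2dQ.\tag{7}$$

Every $\eta_{t,j}$ is at least $\alpha(\beta+G^2)^{-p}t^{-p}$, so again $\sum_t(t^qu_t^2)/t<\infty$ almost surely. ∎

Theorem 2 of Li and Orabona (2019) also asserts that $\nabla f(\mathbf x_t)\to0$ almost surely. Its proof needs the $j$-th partial derivative to change by $O(\eta_{t,j})$ in one step. However, that derivative is also affected by the other coordinates, whose stepsizes may be much larger. The assertion fails under the stated hypotheses, as we prove in the Appendix.

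**Example 1.** *For every $\epsilon\in(0,\frac12]$, there are $\alpha,\beta>0$ and a problem on $\mathbb R^2$, bounded from below and satisfying (H1, H2, H3, H4), on which SGD with the stepsizes (2) has $\limsup_t\|\nabla f(\mathbf x_t)\|\ge\frac18$ with probability at least $\frac12$.*

## 6 ADAPTIVE CONVERGENCE RATES

In this section, we use the stepsizes (1) with $0\le\epsilon<\frac12$. For a horizon $T$, define

$$B=\beta+2T\sigma^2,\qquad\Lambda=\frac{\sigma^2(1+\ln T)}{\beta^{2p}}+\frac12\int_\beta^Bs^{-2p}\,ds.$$

### 6.1 Rates for Convex and Non-Convex Functions

**Theorem 3.** *Assume (H1, H3, H4'), let $f$ be convex with a minimizer $\mathbf x^\star$, and let $2\alpha M<\beta^p$. Then $\bar{\mathbf x}_T=\frac1T\sum_{t\le T}\mathbf x_t$ satisfies*

$$\mathbb E\big[(f(\bar{\mathbf x}_T)-f^\star)^q\big]\le\frac1{T^q}\max\Big(2^{1/q}M^p\gamma,\ (\beta+T\sigma^2)^{pq}\gamma^q\Big),\qquad\gamma=11\,\frac{\frac12\|\mathbf x_1-\mathbf x^\star\|^2+\alpha^2\Lambda}{\alpha(1-2\alpha M/\beta^p)}.$$

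**Theorem 4.** *Assume (H1, H3, H4'), and let $\alpha M<\beta^p$. Then*

$$\mathbb E\Big[\min_{t\le T}\|\nabla f(\mathbf x_t)\|^{2q}\Big]\le\frac1{T^q}\max\Big(2^{p/q}\gamma,\ 2^p(\beta+2T\sigma^2)^{pq}\gamma^q\Big),\qquad\gamma=8\,\frac{f(\mathbf x_1)-f^\star+M\alpha^2\Lambda}{\alpha(1-\alpha M/\beta^p)}.$$

**Remark.** These are the bounds of Li and Orabona (2019), with $pq=\frac14-\epsilon^2$ and with $\gamma$ made explicit. The integral in $\Lambda$ is at most $\beta^{-2\epsilon}/(2\epsilon)$ for $\epsilon>0$, and it equals $\ln(1+2T\sigma^2/\beta)$ for $\epsilon=0$. Hence $\Lambda$ is $O(1/\epsilon+\sigma^2\ln T)$ and $O(\ln T)$ respectively, which gives their orders for $\gamma$. (The factor $M$ in the last denominator is absent from their statement of Theorem 4, but present in its proof.)

Their theorems require $4\alpha M<\beta^p$ and $2\alpha M<\beta^p$, so the admissible range of $\alpha$ is doubled here. Also, $\Lambda=0$ when $\sigma=0$, so the noiseless rate has no logarithm even for $\epsilon=0$.

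### 6.2 One Proof for Both Settings

Both theorems are instances of the following lemma.

**Lemma 2.** *Assume (H4'). Let $V_t\ge0$ and $r_t\ge u_t^2$ be functions of $\xi_1,\dots,\xi_{t-1}$. Suppose that, for a constant $0<K<1/\eta_1$,*

$$\mathbb E_t[V_{t+1}]\le V_t-\eta_tr_t+\tfrac K2\,\mathbb E_t\big[\eta_t^2\|\mathbf g_t\|^2\big].\tag{8}$$

*Put $R=\sum_{t\le T}r_t$ and $\Gamma=\dfrac{V_1+K\alpha^2\Lambda}{\alpha(1-K\eta_1)}$. Then*

$$\mathbb E[R^q]\le4^p\Gamma+(2B)^{pq}\Gamma^q\le\max\Big(2^{1/q}4^p\Gamma,\ (2B)^{pq}(e\Gamma)^q\Big).\tag{9}$$

*Proof.* Since $\|\mathbf g_t\|^2\le2\|\mathbf e_t\|^2+2r_t$, the truncation

$$a_t=\min\big(\|\mathbf g_t\|^2,\,2\|\mathbf e_t\|^2\big)\qquad\text{satisfies}\qquad a_t\le\|\mathbf g_t\|^2\le a_t+2r_t.\tag{10}$$

Let $A=\beta+\sum_{t\le T}a_t$. By (H4') and Jensen's inequality, $\mathbb E\|\mathbf e_t\|^2\le\sigma^2$, so $\mathbb E[A]\le B$. In the same way,

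$$\mathbb E\Big[\max_{t\le T}a_t\Big]\le2\sigma^2\ln\mathbb E\Big[\sum_{t\le T}\exp\big(\|\mathbf e_t\|^2/\sigma^2\big)\Big]\le2\sigma^2(1+\ln T).$$

(If $\sigma=0$, every $a_t$ is zero.) The integral in Lemma 1 is increasing and concave in $A$, so $\mathbb E\big[\sum_{t\le T}\eta_t^2a_t\big]\le2\alpha^2\Lambda$.

Inserting (10) in (8) and using $\eta_t\le\eta_1$, we get

$$\mathbb E_t[V_{t+1}]+(1-K\eta_1)\,\eta_tr_t\le V_t+\tfrac K2\,\mathbb E_t[\eta_t^2a_t].$$

All terms are non-negative and, by induction on $t$, integrable. Summing shows that $W=\frac1\alpha\sum_{t\le T}\eta_tr_t$ has $\mathbb E[W]\le\Gamma$.

By (10) again, $\eta_t\ge\alpha(A+2R)^{-p}$ for $t\le T$, so $R\le W(A+2R)^p$. If $2R\ge A$, this gives $R^q\le4^pW$. Otherwise, it gives $R\le(2A)^pW$. So, on every trajectory,

$$R^q\le4^pW+(2A)^{pq}W^q.$$

The right-hand side is increasing in $A$ and $W$, and it is jointly concave because $pq+q\le1$. Jensen's inequality therefore gives the first bound in (9).

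The second bound only converts the sum into a maximum. It follows from $x+y\le\max\big((1+\frac1q)x,(1+q)y\big)$, together with $1+\frac1q\le2^{1/q}$ and $1+q\le e^q$. ∎

*Proof of Theorem 3.* Take $V_t=M\|\mathbf x_t-\mathbf x^\star\|^2$, $r_t=2M(f(\mathbf x_t)-f^\star)$, and $K=2M$. Inequality (3) with $\mathbf x=\mathbf x_t$ and $\mathbf y=\mathbf x_t-\nabla f(\mathbf x_t)/M$ gives $r_t\ge u_t^2$. Moreover,

$$V_{t+1}=V_t-2M\eta_t\langle\mathbf g_t,\mathbf x_t-\mathbf x^\star\rangle+M\eta_t^2\|\mathbf g_t\|^2,$$

so (8) follows from (H3) and convexity. Here $\Gamma=2M\gamma/11$, and convexity gives $R\ge2MT(f(\bar{\mathbf x}_T)-f^\star)$. Divide (9) by $(2MT)^q$, and use $2B\le4(\beta+T\sigma^2)$ and $\max(8^p,4^pe)\le11$. ∎

*Proof of Theorem 4.* Take $V_t=f(\mathbf x_t)-f^\star$, $r_t=u_t^2$, and $K=M$, so that (8) is (4). Here $\Gamma=\gamma/8$ and $R\ge T\min_{t\le T}u_t^2$. Divide (9) by $T^q$, and use $2^{1/q}4^p\le8\cdot2^{p/q}$, $2^{pq}\le 2^p$, and $e\le8$. ∎

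## 7 DISCUSSION AND FUTURE WORK

The theorems of Li and Orabona (2019) for global stepsizes follow from the usual one-step inequalities and two observations. First, each decrease of the cubed gradient norm is bounded by a multiple of a term that the descent inequality already sums. This replaces the crossing argument with the explicit estimate (6). Second, the stepsizes can be bounded from above using only the truncated noise. This removes the logarithmic inequality, the substitution of its solution, and the separate treatment of $\epsilon=0$.

In Example 1, the iterates escape to infinity. We leave open whether the coordinate-wise stepsizes can fail in the same way when the iterates stay bounded.

## A APPENDIX

### A.1 Details of Example 1

The first coordinate will be noiseless, and its stepsize will stay bounded away from zero. The second will be noisy, and its stepsize will vanish. The first coordinate then crosses infinitely many regions where the second partial derivative is large, too quickly for the second coordinate to react.

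**The problem.** Let $\alpha=1$ and $\kappa=\epsilon/2$. Choose an integer $\beta\ge2$ with $\sum_{t\ge\beta}t^{-1-\epsilon}\le1/256$. For $k\ge1$, let $J_k=[4k-2,4k-1]$ and $I_k=[4k,4k+1]$, and let $N_k\ge4^k$ be integers to be fixed later. Define three functions on $\mathbb R$.

- The function $v$ is continuous, equals $1/(2N_k)$ on $J_k$ and $4^{-k}$ on $I_k$, is affine between these intervals, and is constant on $(-\infty,2]$. Thus $0<v\le\frac14$, $v$ is $\frac14$-Lipschitz, and $\int_2^\infty v\le\frac43$.
- The function $w$ equals $\frac14\sin^2(\pi x)$ on $\bigcup_kI_k$ and zero elsewhere. Thus $|w'|\le1$ and $w'$ is Lipschitz.
- The Huber function $H$ has $H(0)=0$ and $H'(z)=\max(-1,\min(1,z))$.

Set

$$f(x,y)=\int_x^\infty v(s)\,ds+H(y-w(x))-H(w(x)).$$

Then $f\ge-1/32$, $f(2,0)\le4/3$, and

$$\partial_yf=H'(y-w),\qquad\partial_xf=-v-w'\big(H'(y-w)-H'(-w)\big).$$

In particular,

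$$|\partial_xf(x,y)+v(x)|\le|w'(x)|\,|y|.\tag{11}$$

Both partial derivatives are bounded and Lipschitz, so (H1) and (H2) hold with constants independent of the $N_k$. For $\xi$ uniform on $[-1,1]$, take the oracle

$$\mathbf g=\big(\partial_xf,\ \operatorname{sign}(\partial_yf+\xi)\big),\qquad \operatorname{sign}(0)=1.$$

It satisfies (H3), and (H4) with $S=2$. Number the iterations from $t=\beta$, and start at $(x_\beta,y_\beta)=(2,0)$. Since $g_{t,2}^2=1$, we have $\eta_{t,2}=t^{-p}$.

**Two events.** By (7), $\mathbb E\big[\sum_t\eta_{t,1}g_{t,1}^2\big]\le C$ for a constant $C$ independent of the $N_k$. So this sum is at most $4C$ with probability at least $3/4$. Writing $b_t=\beta+\sum_{i<t}g_{i,1}^2$, we have $\eta_{t,1}\ge1/b_t$, and hence $\ln(b_{t+1}/b_t)\le\eta_{t,1}g_{t,1}^2$. On this event, therefore,

$$c\le\eta_{t,1}\le1\quad\text{for all }t,\qquad\text{where }c=e^{-4C}/\beta.$$

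Now fix $N_k=\lceil(64^k/c)^{1/\kappa}\rceil$.

The errors $e_{t,2}$ are martingale differences with variance at most $1$, and $2(\kappa-p)=-1-\epsilon$. Kolmogorov's inequality states that $\mathbb P(\sup_n|Z_n|>\lambda)\le\sup_n\mathbb E[Z_n^2]/\lambda^2$ for a square-integrable martingale $Z_n$. So, with probability at least $3/4$,

$$\sup_n\Big|\sum_{t=\beta}^nt^{\kappa-p}e_{t,2}\Big|\le\frac18.\tag{12}$$

Both events hold with probability at least $1/2$. On their intersection, we prove by induction that

$$|y_t|\le\tfrac12(t-1)^{-\kappa}\qquad\text{for all }t\ge\beta.\tag{13}$$

This is true for $t=\beta$. Suppose that it holds for all $t\le n$.

**The first coordinate.** We check, successively for $t=\beta,\dots,n$, that

$$\tfrac c2\,v(x_t)\le x_{t+1}-x_t\le\tfrac12.\tag{14}$$

If $x_t\notin\bigcup_kI_k$, the step equals $\eta_{t,1}v(x_t)$, and (14) holds. Suppose instead that $x_t\in I_k$. The earlier steps lie in $(0,\frac12]$, so the iterates visited the left half of $J_k$, and then needed at least $N_k$ steps to leave $J_k$. Thus $t-1\ge N_k$, and (13) gives $|y_t|\le\frac124^{-k}=\frac12v(x_t)$. By (11), $-\partial_xf(x_t,y_t)$ lies between $\frac12v(x_t)$ and $\frac32v(x_t)$, which proves (14).

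By (14), at most $1+2\cdot4^k/c\le3\cdot4^k/c$ times $t\le n$ have $x_t\in I_k$. Each of them satisfies $t^{\kappa-p}\le N_k^{-\kappa}\le c\,64^{-k}$. Hence

$$\sum_{t=\beta}^nt^{\kappa-p}w(x_t)\le\frac34\sum_{k\ge1}16^{-k}<\frac18.\tag{15}$$

**The second coordinate.** For $t\le n$, we have $|y_t-w(x_t)|\le1$, so

$$y_{t+1}=(1-t^{-p})\,y_t+t^{-p}\big(w(x_t)-e_{t,2}\big).$$

Put $Y_t=(t-1)^\kappa y_t$ and $D_t=\sum_{i=\beta}^{t-1}i^{\kappa-p}(w(x_i)-e_{i,2})$. The recursion becomes

$$Y_{t+1}-D_{t+1}=\rho_t(Y_t-D_t)-(1-\rho_t)D_t,\qquad\rho_t=\frac{1-t^{-p}}{(1-1/t)^\kappa}.$$

Here $\rho_t\in[0,1]$, because $1-t^{-p}\le1-1/t\le(1-1/t)^\kappa$. By (12) and (15), $|D_t|\le\frac14$ for $t\le n+1$. Starting from $Y_\beta=D_\beta=0$, we obtain $|Y_t-D_t|\le\frac14$ for $t\le n+1$. So $|Y_{n+1}|\le\frac12$, which completes the induction.

**Conclusion.** Now (13) and (14) hold for all $t$. Hence $y_t\to0$, and $x_t\to\infty$ because $v$ is positive and continuous. The steps of $x_t$ are at most $\frac12$, so it visits every interval $[4k+\frac14,4k+\frac34]$, where $w\ge\frac18$. Therefore, with probability at least $\frac12$,

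$$\limsup_{t\to\infty}|\partial_yf(x_t,y_t)|=\limsup_{t\to\infty}|y_t-w(x_t)|\ge\tfrac18.\qquad∎$$
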